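\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{indentfirst}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Sharp Limits of Variational Contraction Conditions near Nondegenerate Stationary Equilibria of Multi-Population Entropy-Regularized Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how far the horizon-independent contraction conditions of Ayd{\i}n and Ba\c{s}ar for multi-population mean-field games (MFGs) can be improved near a stationary equilibrium. We treat finite entropy-regularized games with $C^1$ data and positive kernels, whose initial and terminal conditions match the equilibrium and whose linearization satisfies an algebraic nondegeneracy condition. Let $\lambda_*$ be the local convergence rate of the fixed-point iteration at long horizons, and let $w$ be the variational rate obtained when Lipschitz constants are replaced by signed derivatives. We prove that the best contraction rate, over all norms, that holds on a horizon-independent neighborhood and survives small $C^1$ perturbations is exactly $\max\{w,\lambda_*\}$. If $\lambda_*<1<w$, then at every long horizon a $C^1$-small perturbation gives the iteration an attracting cycle. We then find the largest possible gap between the two rates. For $N$ populations on a fixed state space, $w/\lambda_*$ is at most of order $N/\log N$, and games with four states and two actions attain this order.
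\end{abstract}

\section{Introduction}

In this work, we ask how much room is left in the contraction theory of finite-horizon regularized MFGs with $N$ populations. Ayd{\i}n and Ba\c{s}ar \cite{AB} dominate the fixed-point iteration for a mean-field equilibrium (MFE) of horizon $T$ by a nonnegative matrix $\mathcal S_T$ built from Lipschitz constants. They prove that
\begin{equation}\label{eq:AB}
\lim_{T\to\infty}\rho(\mathcal S_T)=\inf_{0<r<\beta_{\max}^{-1}}\rho(\overline B(r)),
\end{equation}
where $\rho(\cdot)$ is the spectral radius, $\beta_{\max}$ is the largest discount factor, and $\overline B(r)$ is an explicit $N\times N$ matrix \cite[Proposition 1]{AB}. The parameter $r$ is the ratio of a geometric weight on the time steps.

Formula \eqref{eq:AB} is exact for the majorant, but it does not say how well the majorant describes the game. There are three possible losses. Lipschitz constants forget signs. Geometric weights form a very small family of norms. Finally, an iteration may converge faster than any robust contraction estimate can show.

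Near a stationary MFE, the Jacobian $J_T$ of the iteration is a block Toeplitz matrix with a symbol $B(z)$. The first loss is then removed by passing from \eqref{eq:AB} to
\begin{equation}\label{eq:rates}
w:=\inf_r\,\max_{|z|=r}\rho(B(z)),\qquad\text{to be compared with}\qquad \lambda_*:=\limsup_{T\to\infty}\rho(J_T).
\end{equation}
We measure the other two losses. No norm does robustly better than those equivalent to a geometric weight. The remaining loss is a factor of order $N/\log N$ in the worst case.

Our results concern entropy-regularized games with $C^1$ data and positive kernels, near a stationary MFE that is compatible with the initial and terminal conditions (Assumption~\ref{ass}). They also require a nondegenerate linearization (Definition~\ref{def:nd}). Under two full-rank conditions, nondegeneracy fails only inside a proper algebraic set.

\subsection{Literature Review}

Contraction conditions for regularized MFGs were given in \cite{AKS,CK}. A horizon-independent condition was found in \cite{ABS} for one population and in \cite{AB} for several. Later work covers continuous time with a large discount rate \cite{YAB} and the average-reward criterion \cite{ASAK}. These conditions are sufficient, and the sharpness statements in \cite{AB,ABS} refer to the majorizing matrix. On the negative side, unregularized iterations are typically not contractive \cite{CK}, and general Lipschitz MFGs are PPAD-hard \cite{YGH}. Neither result locates the limit of contraction arguments for a given regularized game.

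Several of our ideas come from other fields. The limiting spectra of banded Toeplitz and block Toeplitz matrices were described through the moduli of characteristic roots by Schmidt and Spitzer \cite{SS} and Widom \cite{W}. Lemma~\ref{lem:sep} is a version of this description, proved by a normal-family argument as in \cite{So}. The regime $\lambda_*<1<w$ corresponds to the \emph{remnant instabilities} of Sandstede and Scheel \cite{SaS}, which no single exponential weight removes. Nonlinear coupling of waves with different frequencies is studied for front propagation in \cite{FHS}. Prescribing derivatives at finitely many points by a $C^1$-small perturbation is a device of Franks \cite{F}. The length--area method is classical for multivalent functions \cite{H}. We are not aware of an earlier determination of the order of $w/\lambda_*$, either for games or for block Toeplitz matrices.

\subsection{Contributions}
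Under the assumptions above, we obtain the following results.
\begin{enumerate}
\item In Section~\ref{sec:exact}, we show that the best robust local contraction rate at long horizons, over all norms, equals $\max\{w,\lambda_*\}$ (Theorem~\ref{thm:exact}).
\item In the same section, we show that if $w>1$, a perturbation that is $C^1$-small and depends on the horizon creates an attracting cycle next to a locally stable MFE (Theorem~\ref{thm:cycle}). Thus no condition for eventual contraction at all horizons that is stable under such perturbations can go beyond $w\le1$ (Corollary~\ref{cor:open}).
\item In Section~\ref{sec:gap}, we prove our main result, the lower bound $\lambda_*\ge w\log(d+1)/(280d)$, where $d=N(|X|-1)$ and $X$ is the state space (Theorem~\ref{thm:gap}). We construct games with four states and two actions for which $w>\lambda_*N/(4\log N)$ (Theorem~\ref{thm:example}), so the order of the bound is optimal.
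\end{enumerate}

\section{Preliminaries}

We use the model of \cite{AB} with the entropy regularizer. The state space $X$, with $|X|\ge2$, and the action space $A$ are finite. Population $i$ has a cost $c_i(x,a,\tau)$, a kernel $p_i(\cdot\mid x,a,\tau)$, a discount factor $\beta_i\in(0,1)$, and a regularization parameter $\rho_i>0$. Here $\tau\in\mathcal P(X)^N$. For continuation values $V\in(\mathbb R^X)^N$, put
\[
q_i(x,a)=c_i(x,a,\tau)+\beta_i\sum_y p_i(y\mid x,a,\tau)V_i(y),\qquad \pi_i(a\mid x)\propto e^{-q_i(x,a)/\rho_i},
\]
\[
H_{1,i}(\tau,V)(x)=-\rho_i\log\sum_a e^{-q_i(x,a)/\rho_i},\qquad
H_{2,i}(\tau,V)=\sum_{x,a}p_i(\cdot\mid x,a,\tau)\pi_i(a\mid x)\tau_i(x).
\]
Additive constants in $c_i$ or $V_i$ do not affect the policies, so we normalize $V_i$ and $H_{1,i}$ to have zero sum over $X$. Value functions and differences of state measures then lie in the Euclidean space $E$ of $N$-tuples of zero-sum vectors. Its dimension is $d=N(|X|-1)$.

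Throughout, $n=T-1$. Given $\tau_0$ and a flow $\pmb\tau=(\tau_1,\dots,\tau_n)$, define
\[
V_{n+1}=0,\qquad V_t=H_1(\tau_t,V_{t+1}),\qquad \Phi_T(\pmb\tau)_t=H_2(\tau_{t-1},V_t),\qquad 1\le t\le n.
\]
Iterating $\Phi_T$ is \cite[Algorithm 2]{AB}, and its fixed points are the finite-horizon MFE flows. We call $\Phi_T$ \emph{eventually contractive} if one of its iterates is a strict contraction in some norm.

\begin{assumption}\label{ass}
The functions $c_i$ and $p_i$ are $C^1$ in $\tau$, and $p_i>0$. The initial measure $\tau_0=\tau^*$ satisfies $H_1(\tau^*,0)=0$ and $H_2(\tau^*,0)=\tau^*$.
\end{assumption}

The second part says that $\tau^*$ is a stationary MFE whose value functions are constant in the state. It covers any stationary MFE whose value function $V^*$ is charged as a terminal cost. Indeed, the potential-based shaping \cite{NHR} that replaces $c_i$ by $c_i+\beta_i\sum_yp_i(y\mid x,a,\tau)V_i^*(y)-V_i^*(x)$ removes this terminal cost and leaves the iteration unchanged. Assumption~\ref{ass} is imposed on the reference game from now on. Its perturbations keep $\tau_0=\tau^*$, but need not satisfy the two equations.

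Define four linear maps on $E$ by differentiating at $(\tau^*,0)$:
\[
F=\partial_\tau H_2,\qquad G=\partial_VH_2,\qquad C=\partial_\tau H_1,\qquad M=\partial_VH_1.
\]
Let $(S_\pm\xi)_t=\xi_{t\pm1}$ on $E^n$, with $\xi_0=\xi_{n+1}=0$. The Jacobian of $\Phi_T$ at the constant flow $\tau^*$, and its symbol, are
\begin{equation}\label{eq:J}
J_T=FS_-+G(I-MS_+)^{-1}C,\qquad B(z)=z^{-1}F+G(I-zM)^{-1}C.
\end{equation}
The infimum in \eqref{eq:rates} is over $0<r<1/\rho(M)$. Note that $\rho(M)\le\beta_{\max}$. By \cite[Lemma 5]{AB}, the norms of the blocks of $J_T$ and $B(z)$ are bounded by the entries of $\mathcal S_T$ and $\overline B(|z|)$. Hence $w$ and $\lambda_*$ are both at most the rate \eqref{eq:AB}.

For $\delta>0$, let $\mathcal U_\delta$ be the set of games with the same $X,A,\beta_i,\rho_i$ whose costs and kernels are $C^1$ in $\tau$ and lie within $\delta$ of $c_i,p_i$ in the $C^1$ norm. Let $\mathcal O_{T,\delta}$ be the set of flows with $\max_t|\tau_t-\tau^*|<\delta$. The next lemma supplies the perturbations that we need.

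\begin{lemma}\label{lem:pert}
Let $\psi=(\psi_1,\psi_2):E\to E\times E$ be bounded, Lipschitz, and $C^1$. Define $\Psi:E^n\to E^n$ by $\xi_0=0$, $v_{n+1}=0$, and
\begin{equation}\label{eq:Psi}
v_t=C\xi_t+Mv_{t+1}+\psi_1(\xi_t),\qquad \Psi(\xi)_t=F\xi_{t-1}+Gv_t+\psi_2(\xi_{t-1}).
\end{equation}
For small $s>0$, there is a game at $C^1$ distance $O(\operatorname{Lip}\psi+s\sup|\psi|)$ from the reference game whose iteration map $\Phi^s_T$ satisfies
\[
s^{-1}\bigl(\Phi_T^s(\tau^*+s\xi)-\tau^*\bigr)\longrightarrow\Psi(\xi)\qquad(s\to0)
\]
in $C^1$ on compact sets, for each fixed $T$. The constant in $O(\cdot)$ does not depend on $T$ or $\psi$.
\end{lemma}
\begin{proof}
Put $\psi^s(\tau)=s\psi((\tau-\tau^*)/s)$. Add $\psi^s_{1,i}(\tau)(x)$ to $c_i(x,a,\tau)$, and add $\psi^s_{2,i}(\tau)(y)$ to $p_i(y\mid x,a,\tau)$. The kernels stay positive for small $s$. For given $(\tau,V)$, the change in $q_i$ does not depend on the action, and the part caused by the kernel does not depend on the state. Thus $H_j$ is replaced exactly by $H_j+\psi_j^s$ for $j=1,2$. After rescaling, $H_1$ and $H_2$ converge to their linearizations in $C^1$ on compact sets, and $\Phi_T^s$ is a finite composition of such maps.
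\end{proof}

With $\zeta=1/\lambda$, the equation $J_T\xi=\lambda\xi$ takes the form
\begin{equation}\label{eq:eig}
\xi_t=\zeta(F\xi_{t-1}+Gv_t),\qquad v_t=C\xi_t+Mv_{t+1},\qquad 1\le t\le n,
\end{equation}
with the boundary conditions $\xi_0=0$ and $v_{n+1}=0$. If $M$ is invertible, \eqref{eq:eig} says that $(\xi_t,v_{t+1})=\mathcal T(\zeta)(\xi_{t-1},v_t)$, where
\[
\mathcal T(\zeta)=\begin{bmatrix}I&0\\-M^{-1}C&M^{-1}\end{bmatrix}\begin{bmatrix}\zeta F&\zeta G\\0&I\end{bmatrix}.
\]
Let $D_n(\zeta)$ be the determinant of the lower right $d\times d$ block of $\mathcal T(\zeta)^n$. If $D_n(\zeta)=0$, then $\zeta\ne0$ and the boundary value problem has a solution with $v_1\ne0$. This forces $\xi\ne0$, so $1/\zeta$ is an eigenvalue of $J_T$.

The number $D_n$ is a diagonal entry of the $n$th power of the exterior power $\mathcal E(\zeta)=\bigwedge^d\mathcal T(\zeta)$. Hence $(D_n)_{n\ge0}$ satisfies a linear recurrence of order $\binom{2d}{d}$. Nondegeneracy asks that no shorter recurrence hold identically.

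\begin{definition}\label{def:nd}
The game is \emph{nondegenerate} if $F,G,M$ are invertible and the polynomial
\[
\Delta(\zeta)=\det\bigl[D_{j+k}(\zeta)\bigr]_{0\le j,k<\binom{2d}{d}}
\]
is not identically zero.
\end{definition}

\begin{lemma}\label{lem:generic}
Suppose that, for every $i$, the equilibrium transition matrix is nonsingular and the vectors $p_i(\cdot\mid x,a,\tau^*)-p_i(\cdot\mid x,a',\tau^*)$ span the zero-sum vectors. Then $G$ and $M$ are invertible, and nondegeneracy holds for all $(F,C)$ outside a proper algebraic set. It can be achieved by adding to the costs and kernels arbitrarily small affine functions of $\tau$ that vanish at $\tau^*$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{The Exact Horizon-Independent Contraction Rate}\label{sec:exact}

\subsection{Statements of Main Results}

The following quantity is the best rate that a contraction estimate can certify if it is to be uniform over long horizons and stable under small changes of the data. The norm may depend on both the horizon and the game.

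\begin{definition}
Let $\kappa_{T,\delta}$ be the supremum, over games in $\mathcal U_\delta$, of the infimum, over norms on $E^n$, of the Lipschitz constant of the iteration map on $\mathcal O_{T,\delta}$. The \emph{robust contraction rate} is
\[
\kappa=\lim_{\delta\downarrow0}\,\limsup_{T\to\infty}\kappa_{T,\delta}.
\]
\end{definition}

For $r>0$, we write $\|\xi\|_r^2=\sum_{t=1}^nr^{-2t}|\xi_t|^2$.

\begin{theorem}\label{thm:exact}
For a nondegenerate game satisfying Assumption~\ref{ass}, we have $\kappa=\max\{w,\lambda_*\}$. Every rate above $\kappa$ is achieved, for small $\delta$ and large $T$, by norms that are equivalent to a single weighted norm $\|\cdot\|_r$ with constants independent of $T$.
\end{theorem}

The upper bound is local, and we do not assert that $\mathcal O_{T,\delta}$ is invariant. When $\kappa<1$, it does imply that every orbit staying in $\mathcal O_{T,\delta}$ converges, so this set contains no cycle. For $w>1$, the opposite happens.

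\begin{theorem}\label{thm:cycle}
Consider a nondegenerate game satisfying Assumption~\ref{ass}, with $w>1$ and $\rho(J_T)<1$ for all large $T$. There is a prime $\ell$ with the following property. For every $\delta>0$ and every sufficiently large $T$, the iteration map of some game in $\mathcal U_\delta$ has both an attracting fixed point and an attracting cycle of period $\ell$ in $\mathcal O_{T,\delta}$.
\end{theorem}

The perturbed game depends on $T$, but its costs and kernels do not depend on time. Theorems~\ref{thm:exact} and~\ref{thm:cycle} are proved in the three steps below.

\begin{corollary}\label{cor:open}
Consider a nondegenerate game satisfying Assumption~\ref{ass}. If, for some $\delta>0$, every game in $\mathcal U_\delta$ has an eventually contractive iteration at every horizon, then $\max\{w,\lambda_*\}\le1$.
\end{corollary}
\begin{proof}
Eventual contractivity gives $\rho(J_T)<1$ and excludes cycles. Apply Theorem~\ref{thm:cycle}.
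\end{proof}

The condition in \cite[Theorem 3]{AB} is a strict inequality between Lipschitz constants, so it is stable under $C^1$-small perturbations. Corollary~\ref{cor:open} limits every refinement that keeps this property.

\subsection{Step 1: Upper Bound $\kappa\le\max\{w,\lambda_*\}$}

We use two results of Gohberg and Feldman; see \cite[Chapter 6]{BS}. Let $b$ be a continuous matrix function on the unit circle, and consider the two half-line Toeplitz operators on $\ell^2$ with symbols $b(z)$ and $b(1/z)$. If $\det b$ has no zeros, both are Fredholm. If both are invertible, then all sufficiently large finite sections are invertible, with uniformly bounded inverses.

Fix $\mu_0>\max\{w,\lambda_*\}$, and choose $r<1/\rho(M)$ with $w_r:=\max_{|z|=r}\rho(B(z))<\mu_0$. In the coordinates $r^{-t}\xi_t$, the matrix $J_T$ is a finite section with symbol $B(rz)$. For $|\lambda|>w_r$, the two half-line operators associated with $\lambda I-B(rz)$ are Fredholm, and they are invertible for large $|\lambda|$. By the analytic Fredholm theorem, they are invertible outside a discrete subset of $\{|\lambda|>w_r\}$.

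Choose $\mu\in(\max\{w_r,\lambda_*\},\mu_0)$ so that the circle $|\lambda|=\mu$ misses this subset. By compactness and the Neumann series, $\|(\lambda-J_T)^{-1}\|_r$ is bounded on this circle, uniformly for large $T$. The circle encloses the spectrum of $J_T$ for large $T$. Cauchy's formula therefore gives $\|J_T^k\|_r\le K\mu^k$ for all $k\ge0$, with $K$ independent of $T$. The norm
\[
\|\xi\|_*=\sup_{k\ge0}\mu^{-k}\|J_T^k\xi\|_r
\]
satisfies $\|\xi\|_r\le\|\xi\|_*\le K\|\xi\|_r$ and $\|J_T\|_*\le\mu$.

Now take a game in $\mathcal U_\delta$ and a flow in $\mathcal O_{T,\delta}$. The Bellman map is a $\beta_{\max}$-contraction in the span seminorm, so $V_t=O(\delta)$ uniformly in $t$ and $T$. The Jacobian at this flow has the form \eqref{eq:J}, with $F,G,C,M$ replaced by time-dependent blocks that converge to them uniformly as $\delta\to0$. Moreover,
\[
\|S_\pm\|_r\le r^{\pm1},\qquad \|(I-MS_+)^{-1}\|_r\le\sum_{j\ge0}\|M^j\|r^j<\infty.
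\]
Hence this Jacobian differs from $J_T$ by $o(1)$ in $\|\cdot\|_r$, uniformly in $T$. For small $\delta$, its norm $\|\cdot\|_*$ is at most $\mu_0$. Since $\mathcal O_{T,\delta}$ is convex, this proves the upper bound and the last assertion of Theorem~\ref{thm:exact}.

\subsection{Step 2: Separation and Overlap of the Characteristic Roots}

For the rest of this section, the game is nondegenerate. Order the eigenvalues of $\mathcal T(\zeta)$ so that $|z_1(\zeta)|\le\dots\le|z_{2d}(\zeta)|$. They are the roots in $z$ of
\begin{equation}\label{eq:chi}
\chi(\zeta,z):=\det\begin{bmatrix}zI-\zeta F&-\zeta G\\-zC&I-zM\end{bmatrix}=z^d\det(I-zM)\det(I-\zeta B(z)).
\end{equation}
For $\zeta\ne0$, they are nonzero, and the numbers $z_j/\zeta$ are the roots in $y$ of
\begin{equation}\label{eq:chit}
\tilde\chi(\zeta,y):=\det\begin{bmatrix}yI-F&-G\\-\zeta yC&I-\zeta yM\end{bmatrix}.
\end{equation}
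Since $\tilde\chi(0,y)=\det(yI-F)$, the numbers $z_1/\zeta,\dots,z_d/\zeta$ approach the eigenvalues of $F$ as $\zeta\to0$. The other $d$ roots $z_j$ approach the eigenvalues of $M^{-1}$. Thus
\[
\varphi_-(\zeta)=\log\frac{|z_d(\zeta)|}{|\zeta|},\qquad \varphi_+(\zeta)=\log|z_{d+1}(\zeta)|
\]
are finite and continuous on $\mathbb C$, with $\varphi_-(0)=\log\rho(F)$ and $\varphi_+(0)=-\log\rho(M)$.

We recall Vesentini's theorem \cite{V}: the spectral radius of an analytic matrix function is subharmonic, and so is its logarithm. Through companion matrices, the same holds for the largest root modulus of a monic polynomial with analytic coefficients.

\begin{lemma}[Separation]\label{lem:sep}
We have $\lambda_*>0$. On the disc $|\zeta|<1/\lambda_*$, the function $\varphi_-$ is subharmonic, $\varphi_+$ is superharmonic, and $\varphi_-\le\varphi_++\log\lambda_*$.
\end{lemma}
\begin{proof}
Fix $\lambda>\lambda_*$ and work on the disc $|\zeta|<1/\lambda$, where $D_n$ has no zeros for large $n$. We first show that $|z_d|<|z_{d+1}|$ there.

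The only nonzero entry of $\mathcal E(0)$ is the diagonal entry $D_1(0)=1/\det M$. Near $0$, therefore, $\mathcal E$ has a simple dominant eigenvalue $f(\zeta)$, and $D_n/f^n$ converges uniformly to a function without zeros. Let $f_n$ be the analytic $n$th root of $D_n$ on the disc with $f_n(0)=f(0)$. Then $|f_n|\le\|\mathcal E\|$, and $f_n\to f$ near $0$. By the theorems of Vitali and Hurwitz, $f_n$ converges on the whole disc to a zero-free analytic extension of $f$. By the identity theorem, this extension is an eigenvalue of $\mathcal E$.

If $\Delta(\zeta)\ne0$, the minimal recurrence of $(D_n(\zeta))_n$ is given by the full characteristic polynomial of $\mathcal E(\zeta)$. Consequently,
\[
|f(\zeta)|=\limsup_n|D_n(\zeta)|^{1/n}=\rho(\mathcal E(\zeta)).
\]
By continuity, $|f|=\rho(\mathcal E)$ on the whole disc.

Remove the factor corresponding to the root $1$ from the characteristic polynomial of $\mathcal E/f$. The quotient is monic with analytic coefficients. Its largest root modulus is subharmonic, is at most $1$, and vanishes at $\zeta=0$. By the maximum principle, it is less than $1$ everywhere. Thus $\mathcal E$ has only one eigenvalue of maximal modulus, counting multiplicity. The eigenvalues of $\mathcal E$ are the products of $d$ of the $z_j$, so $|z_d|<|z_{d+1}|$.

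It follows that the monic polynomials with roots $z_1/\zeta,\dots,z_d/\zeta$ and $1/z_{d+1},\dots,1/z_{2d}$ have analytic coefficients. Hence $\varphi_-$ and $-\varphi_+$ are subharmonic. Their sum is less than $-\log|\zeta|$, so the maximum principle gives $\varphi_--\varphi_+\le\log\lambda$. Let $\lambda\downarrow\lambda_*$. At $\zeta=0$, this also yields $\lambda_*\ge\rho(F)\rho(M)>0$.
\end{proof}

Each $\zeta$ in this disc thus admits a weight $r$ that separates the two groups of roots. The variational rate asks for a weight that does not depend on $\zeta$.

\begin{lemma}[Overlap]\label{lem:overlap}
If $\lambda_*\le\mu<w$, then there are $\zeta_1,\zeta_2$ of modulus $1/\mu$ with $|z_d(\zeta_1)|>|z_{d+1}(\zeta_2)|$.
\end{lemma}
\begin{proof}
Otherwise, some $r_0>0$ satisfies $|z_d|\le r_0\le|z_{d+1}|$ on $|\zeta|=1/\mu$. By Lemma~\ref{lem:sep} and the maximum principle, $|z_d(\zeta)|\le r_0\mu|\zeta|$ and $|z_{d+1}(\zeta)|\ge r_0$ inside this circle. In particular, $r_0\le1/\rho(M)$.

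Let $\mu'>\mu$ and $r\in(r_0\mu/\mu',r_0)$. For $|\zeta|\le1/\mu'$, no root has modulus $r$. By \eqref{eq:chi}, $\rho(B(z))<\mu'$ on $|z|=r$. Letting $\mu'\downarrow\mu$ gives $w\le\mu$, a contradiction.
\end{proof}

\subsection{Step 3: Two Waves that Sustain Each Other}

The overlap produces two solutions of \eqref{eq:eig}, each satisfying one boundary condition. We cut each of them off at the end of the horizon where the other is exponentially larger.

\begin{lemma}\label{lem:waves}
Let $\lambda_*\le\mu<w$. There are a prime $\ell$ and numbers $\theta_n\to0$ such that, for large $n$, the system
\begin{equation}\label{eq:forced}
v^k_t=C\xi^k_t+Mv^k_{t+1}+g^k_{t,1},\qquad \xi^{k+1}_t=F\xi^k_{t-1}+Gv^k_t+g^k_{t-1,2}
\end{equation}
for $1\le t\le n$ and $0\le k<\ell$, with $\xi^k_0=0$ and $v^k_{n+1}=0$, has a real solution with these properties:
\begin{enumerate}
\item $\xi^\ell=\mu^\ell\xi^0$, and the forcing $g^k_t=(g^k_{t,1},g^k_{t,2})$ vanishes for $t\notin\{1,n\}$.
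\item For $t\in\{1,n\}$, the points $0,\xi^0_t,\dots,\xi_t^{\ell-1}$ are distinct, and each $|g^k_t|$ is at most $\theta_n$ times the least distance between two of them.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:overlap} and continuity, there are a prime $\ell$, primitive $\ell$th roots of unity $\omega_1,\omega_2$, and numbers $\alpha,\gamma$ such that $\lambda_j=\mu\omega_j$ satisfy
\[
|z_d(1/\lambda_1)|>\alpha>\gamma>|z_{d+1}(1/\lambda_2)|.
\]
We first work over $\mathbb C$. All implied constants are independent of $n$.

The generalized eigenspaces of $\mathcal T(1/\lambda_1)$ for eigenvalues of modulus above $\alpha$ have total dimension at least $d+1$. Their sum therefore contains a vector $(u',0)$ with $u'\ne0$. Put
\[
(\xi'_t,v'_{t+1})=\mathcal T(1/\lambda_1)^{t-n}(u',0)=O(\alpha^{t-n}).
\]
This solves \eqref{eq:eig}, with $v'_{n+1}=0$ and $\xi'_n=u'$. Define $g'_1=(-Mv'_2,F\xi'_1)=O(\alpha^{-n})$, and then reset $\xi'_0,\xi'_1,v'_1$ to zero. Only the equations for $v'_1$ and $\lambda_1\xi'_2$ are violated, and the two components of $g'_1$ restore them.

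Similarly, the sum of the generalized eigenspaces of $\mathcal T(1/\lambda_2)$ for moduli below $\gamma$ contains a vector $(0,u'')$ with $u''\ne0$. Put
\[
(\xi''_t,v''_{t+1})=\mathcal T(1/\lambda_2)^t(0,u'')=O(\gamma^t).
\]
Then $\xi''_0=0$ and $\xi''_1=Gu''/\lambda_2\ne0$. Define $g''_n=(Mv''_{n+1},0)=O(\gamma^n)$, and reset $v''_{n+1}$ to zero. All other $g'_t$ and $g''_t$ are zero.

We choose the phases of $u'$ and $u''$ so that each of the families $\operatorname{Re}(\lambda_1^ku')$ and $\operatorname{Re}(\lambda_2^k\xi''_1)$, $0\le k<\ell$, consists of distinct nonzero vectors. This excludes only finitely many phases. With $R_n=(\alpha\gamma)^{n/2}$, set
\[
(\xi^k,v^k,g^k)=\operatorname{Re}\bigl(R_n\lambda_1^k(\xi',v',g')+\lambda_2^k(\xi'',v'',g'')\bigr).
\]
Then \eqref{eq:forced} and the first property hold. With $\epsilon_n=(\gamma/\alpha)^{n/2}$, we have
\[
\xi^k_1=\operatorname{Re}(\lambda_2^k\xi''_1),\quad g^k_1=O(\epsilon_n),\qquad
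\xi^k_n=R_n\bigl(\operatorname{Re}(\lambda_1^ku')+O(\epsilon_n)\bigr),\quad g^k_n=O(R_n\epsilon_n).
\]
This gives the second property with $\theta_n=O(\epsilon_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Only the lower bound remains. In any norm, the Lipschitz constant of $\Phi_T$ near $\tau^*$ is at least $\rho(J_T)$, so $\kappa\ge\lambda_*$. Suppose that $\lambda_*<\mu<w$, and apply Lemma~\ref{lem:waves}.

For $t\in\{1,n\}$ and $k<\ell$, choose linear maps $L^k_t:E\to E\times E$ with $L^k_t\xi^k_t=g^k_t$ and $\|L^k_t\|\le\theta_n$. Fix $2\ell$ distinct nonzero points $b^k_t\in E$, independently of $n$. Using fixed bump functions with disjoint supports, we obtain a bounded smooth $\psi$ that vanishes near $0$ and satisfies $D\psi(b^k_t)=L^k_t$ and $\operatorname{Lip}\psi=O(\theta_n)$.

Let $b^k=(b^k_1,0,\dots,0,b^k_n)$. Comparing \eqref{eq:Psi} with \eqref{eq:forced} gives $D\Psi(b^k)\xi^k=\xi^{k+1}$. Hence $D\Psi(b^{\ell-1})\cdots D\Psi(b^0)$ has the eigenvalue $\mu^\ell$.

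Given $\delta$, take $T$ large and then $s$ small. The game of Lemma~\ref{lem:pert} lies in $\mathcal U_\delta$, and the flows $\tau^*+sb^k$ lie in $\mathcal O_{T,\delta}$. The product of its Jacobians at these flows has spectral radius at least $\mu^\ell-o(1)$ as $s\to0$. In any norm, this spectral radius is at most the $\ell$th power of the Lipschitz constant. Therefore $\kappa_{T,\delta}\ge\mu$ for all large $T$, and $\kappa\ge w$.
\end{proof}

To produce a cycle, the forcing must be a function of the state measure alone. We arrange this by first displacing the equilibrium so that it takes a different value at every time.

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Since $\lambda_*\le1<w$, Lemma~\ref{lem:waves} applies with $\mu=1$. Fix a large $n$ and a nonzero $e_0\in E$, and define
\[
L_\varepsilon(\xi)=\bigl(-\varepsilon C\xi,\ \varepsilon(I-F)\xi+e_0\bigr).
\]
With $L_\varepsilon$ in place of $\psi$, the fixed-point equation of \eqref{eq:Psi} is a linear system whose coefficients are polynomial in $\varepsilon$. At $\varepsilon=1$, its unique solution is $\bar\xi_t=te_0$. By Cramer's rule, for all but finitely many $\varepsilon$ it has a unique solution $\bar\xi$, and $\bar\xi_0,\dots,\bar\xi_n$ are distinct. Fix such an $\varepsilon$, as small as we wish.

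For small $\eta>0$, define $\psi$ on a finite set by
\[
\psi(\bar\xi_t)=L_\varepsilon(\bar\xi_t),\qquad \psi(\bar\xi_t+\eta\xi^k_t)=L_\varepsilon(\bar\xi_t)+\eta g^k_t,\qquad 0\le t\le n,\quad 0\le k<\ell.
\]
Among points with the same $t$, this is well defined and $2\theta_n$-Lipschitz by Lemma~\ref{lem:waves}. Between points with different $t$, the difference quotients converge as $\eta\to0$ to those of $L_\varepsilon$, which are $O(\varepsilon)$. Thus $\operatorname{Lip}\psi=O(\theta_n+\varepsilon)$ for small $\eta$.

Extend $\psi$ as a constant to a small ball around each of these points. Then extend it coordinatewise to a bounded Lipschitz map on $E$, and mollify at a smaller scale. The result is smooth, has the prescribed values, is locally constant at the prescribed points, and has Lipschitz constant $O(\theta_n+\varepsilon)$.

For this $\psi$, the map $\Psi$ fixes $\bar\xi$ and permutes the $\ell$ distinct points $\bar\xi+\eta\xi^k$ cyclically. Its Jacobian at all these points is $J_T$. Since $\rho(J_T)<1$, the fixed point and the cycle are attracting, and they persist under $C^1$-small changes by the implicit function theorem. Lemma~\ref{lem:pert} with small $s$ gives the required game.
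\end{proof}

\section{The Largest Gap between the Variational Rate and the Convergence Rate}\label{sec:gap}

\subsection{Statements of Main Results}

By Theorem~\ref{thm:exact}, robust contraction estimates stop at $w$, even when the iteration converges locally at a smaller rate $\lambda_*$. The next theorem bounds the discrepancy without reference to the costs, kernels, discount factors, or regularization parameters.

\begin{theorem}\label{thm:gap}
For a nondegenerate game satisfying Assumption~\ref{ass}, with $d=N(|X|-1)$,
\[
\lambda_*\ge\frac{\log(d+1)}{280\,d}\,w.
\]
\end{theorem}

\begin{theorem}\label{thm:example}
Let $N\ge13$ and $\sigma>0$. There is a nondegenerate $N$-population game satisfying Assumption~\ref{ass}, with four states, two actions, and costs and kernels affine in $\tau$, such that
\[
\rho(J_T)<\sigma\quad\text{for all }T\ge2,\qquad w>\frac{N}{4\log N}\,\sigma.
\]
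For sufficiently small $\sigma$, the game can be chosen to satisfy the contraction condition of \cite[Theorem 3]{AB}.
\end{theorem}

\begin{corollary}
Over nondegenerate $N$-population games with four states that satisfy Assumption~\ref{ass}, the supremum of $\kappa/\lambda_*$ is $\Theta(N/\log N)$. For each $N\ge13$, some such game has $\rho(J_T)<4\log N/N<1$ at every horizon and yet satisfies the conclusion of Theorem~\ref{thm:cycle}.
\end{corollary}
\begin{proof}
The first claim combines Theorems~\ref{thm:exact}, \ref{thm:gap}, and \ref{thm:example}. For the second, take $\sigma=4\log N/N$.
\end{proof}

\subsection{Step 1: A Length--Area Bound for the Characteristic Roots}

Dividing $F$ and $G$ by $\lambda_*$ divides $J_T$ and $B$ by $\lambda_*$ and rescales $\zeta$. Since Lemmas~\ref{lem:sep} and~\ref{lem:overlap} concern only the four matrices, we may assume in this subsection that $\lambda_*=1$. Then $\varphi_-\le\varphi_+$ on the unit disc.

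The dimension enters through one observation: the polynomials \eqref{eq:chi} and \eqref{eq:chit} have degree at most $d$ in $\zeta$, because only $d$ rows contain $\zeta$.

\begin{lemma}\label{lem:area}
Let $c\in\mathbb R$, and let $\varphi$ be either $\varphi_--c$ or $c-\varphi_+$. If every circle $|\zeta|=t$ with $1/e<t<1$ contains a point where $\varphi\le0$, then $\varphi\le\pi^2d$ on $|\zeta|=1/e$.
\end{lemma}
\begin{proof}
Consider $\varphi=\varphi_--c$. Suppose that $H:=\max_{|\zeta|=1/e}\varphi$ is positive, and put $g=\min\{\max\{\varphi,0\},H\}$. We estimate the Dirichlet integral $\mathcal D$ of $g$ over $1/e<|\zeta|<1$ in two ways.

Off a finite set, the distinct roots of $\tilde\chi(\zeta,\cdot)$ are locally analytic nonzero functions $y_j(\zeta)$. The function $\varphi_-$ is a continuous selection from the harmonic functions $\log|y_j|$. It is therefore locally Lipschitz there, and its gradient agrees almost everywhere with that of a selected branch. For $y$ outside the spectrum of $F$, the polynomial $\tilde\chi(\cdot,y)$ is nonzero and has at most $d$ roots. The change of variables $y=y_j(\zeta)$ gives
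\[
\mathcal D\le\int\sum_j\mathbf 1_{\{c<\log|y_j|<c+H\}}\Bigl|\frac{y_j'}{y_j}\Bigr|^2\,\mathrm dA(\zeta)
\le d\int_{e^c<|y|<e^{c+H}}\frac{\mathrm dA(y)}{|y|^2}=2\pi dH.
\]

By the maximum principle, each circle of radius $t\in(1/e,1)$ contains a point where $g=H$. By hypothesis, it also contains a point where $g=0$. The variation of $g$ on the circle is thus at least $2H$. The Cauchy--Schwarz inequality yields
\[
\mathcal D\ge\int_{1/e}^1\frac{(2H)^2}{2\pi t}\,\mathrm dt=\frac{2H^2}{\pi}.
\]
Hence $H\le\pi^2d$. For $c-\varphi_+$, the same proof applies to the roots of $\chi$, since $\chi(0,z)=z^d\det(I-zM)$ vanishes for only finitely many $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $R=280d/\log(d+1)$, and suppose that $w>R$. Since $\log(d+1)\le d/\sqrt{d+1}$, we have $R\ge280\sqrt{d+1}$. In particular, $R>2e$ and $R\log R>140d$.

Lemma~\ref{lem:overlap} gives $\zeta_1,\zeta_2$ of modulus $1/R$ such that
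\begin{equation}\label{eq:jump}
\varphi_-(\zeta_1)-\varphi_+(\zeta_2)>\log R.
\end{equation}
Put $c=\varphi_+(\zeta_2)$. By the minimum principle for $\varphi_+$, every circle of radius $t\in(1/e,1)$ has a point where $\varphi_-\le\varphi_+\le c$. By the maximum principle for $\varphi_-$, it also has a point where $\varphi_+\ge\varphi_-\ge c$. Lemma~\ref{lem:area} now shows that
\[
\varphi_-\le c+\pi^2d\quad\text{and}\quad\varphi_+\ge c-\pi^2d\qquad\text{on }|\zeta|=1/e.
\]

Let $h$ be the harmonic function on $|\zeta|<1/e$ with boundary values $\min\{\max\{\varphi_-,c\},\varphi_+\}$. These values lie between $\varphi_-$ and $\varphi_+$ and within $\pi^2d$ of $c$. Therefore
\[
\varphi_-\le h\le\varphi_+,\qquad |h-c|\le\pi^2d
\]
throughout that disc. A real harmonic function bounded in modulus by $K$ on a disc of radius $s$ has gradient at most $4K/(\pi s)$ at the center. Taking $s=1/(2e)$ gives $|\nabla h|\le8\pi ed$ on $|\zeta|\le1/(2e)$. By \eqref{eq:jump},
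\[
\log R<h(\zeta_1)-h(\zeta_2)\le\frac{16\pi ed}{R}<\frac{140d}{R},
\]
which is a contradiction.
\end{proof}

\subsection{Step 2: Games that Attain the Order $N/\log N$}

We first realize an arbitrary tridiagonal symbol by a game. Let $X=\{\pm1\}^2$, $A=\{\pm1\}$, and $k=1/(10N)$. Fix any $\beta_i\in(0,1)$ and $\rho_i>0$. Write $m,m',m''\in\mathbb R^N$ for the means of $x_1$, $x_2$, and $x_1x_2$ under the components of $\tau$. These means are affine coordinates for $\tau$. Given real $N\times N$ matrices $B_{-1},B_0,B_1$, define
\begin{equation}\label{eq:game}
\begin{aligned}
p_i(y\mid x,a)&=\tfrac14(1+kay_1+kx_1y_2),\\
c_i(x,a,\tau)&=\text{const}-\rho_i\Bigl(\frac{a\,(B_{-1}m)_i}{k}+\frac{x_1(B_0m)_i}{\beta_ik^2}+\frac{x_2(B_1m)_i}{\beta_i^2k^3}\Bigr).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:realize}
The game \eqref{eq:game} satisfies Assumption~\ref{ass} with uniform $\tau^*$, and $M$ is nilpotent. With $m_0=m_{n+1}=0$ and $\tanh$ applied coordinatewise, its iteration is
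\[
m_t\leftarrow k\tanh\frac{B_{-1}m_{t-1}+B_0m_t+B_1m_{t+1}}{k},\qquad m'_t\leftarrow km_{t-1},\qquad m''_t\leftarrow0.
\]
In particular, $B(z)$ has the same nonzero eigenvalues as $z^{-1}B_{-1}+B_0+zB_1$.
\end{lemma}
\begin{proof}
The conditional means of $y_1$, $y_2$, and $y_1y_2$ are $ka$, $kx_1$, and $0$. Backward induction gives
\[
V_{t,i}(x)=-\rho_i\Bigl(\frac{x_1(B_0m_t+B_1m_{t+1})_i}{\beta_ik^2}+\frac{x_2(B_1m_t)_i}{\beta_i^2k^3}\Bigr).
\]
Thus the part of $q_i$ at time $t-1$ that depends on the action is $-\rho_ia(B_{-1}m_{t-1}+B_0m_t+B_1m_{t+1})_i/k$, and the stated iteration follows. At $\tau^*$, the costs are constant and the policy is uniform. The resulting transition operator preserves $\tau^*$, sends $x_2$ to $kx_1$, and annihilates $x_1$ and $x_1x_2$. Hence $M^2=0$.
\end{proof}

\begin{remark}
Nondegeneracy cannot be dropped from Theorem~\ref{thm:gap}. For $N=2$, take $B_{-1}=\operatorname{diag}(1,0)$, $B_0=0$, and $B_1=\operatorname{diag}(0,1)$. Then $J_T$ is nilpotent, while $w=1$.
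\end{remark}

In the construction below, $N-1$ populations store earlier iterates of the remaining one. That population combines them so that its forward and backward gains are close to reciprocal exponentials. The spectrum depends on the product of the two gains, whereas a single weight has to control each of them.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $b=N/4$ and $\mathsf e(u)=\sum_{j<N}u^j/j!$. Since $\sum_{j\ge N}b^j/j!\le(b/N)^Ne^N$, we have
\begin{equation}\label{eq:exp}
|\mathsf e(u)e^{-u}-1|\le(e^{5/4}/4)^N\le\tfrac15\qquad\text{for }|u|\le b,\ N\ge13.
\end{equation}
Index the populations by $0,\dots,N-1$. In \eqref{eq:game}, take the matrices whose only nonzero entries are
\[
(B_{-1})_{0j}=\frac{\sigma b^j}{3\,j!},\qquad (B_1)_{0j}=\frac{\sigma(-b)^j}{3\,j!}\qquad(0\le j<N),\qquad (B_0)_{j,j-1}=\sigma\qquad(1\le j<N).
\]
In the coordinates $(m,m',m'')$, the Jacobian is block triangular. Its first diagonal block is proportional to $\sigma$, and the other two vanish. We therefore write the next two estimates for $\sigma=1$.

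\emph{The spectrum.} Let $|\lambda|\ge1$ and $r(\lambda)=|e^{b/\lambda}|\in[e^{-b},e^b]$. In the equation $(\lambda-J_T)\xi=\tilde\xi$, eliminate the populations $j\ge1$. The sequence $m$ of population $j$ equals $\lambda^{-j}$ times that of population $0$, plus terms bounded by a multiple of $\|\tilde\xi\|_{r(\lambda)}$. The operator that remains on population $0$ is
\[
\lambda I-\tfrac13\bigl(\mathsf e(b/\lambda)S_-+\mathsf e(-b/\lambda)S_+\bigr).
\]
By \eqref{eq:exp}, the subtracted term has norm at most $\frac13(\frac65+\frac65)=\frac45$ in $\|\cdot\|_{r(\lambda)}$. The Neumann series and back-substitution, including for $m'$ and $m''$, give
\begin{equation}\label{eq:res}
\sup_{T\ge2}\ \sup_{|\lambda|\ge1}\|(\lambda-J_T)^{-1}\|_{r(\lambda)}<\infty.
\end{equation}

\emph{The variational rate.} A number $\lambda\ne0$ is an eigenvalue of $B(z)$ exactly when
\begin{equation}\label{eq:curve}
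3\lambda=z^{-1}\mathsf e(b/\lambda)+z\,\mathsf e(-b/\lambda).
\end{equation}
Let $z=r\in(0,1]$. For real $\lambda\ge1$, the right-hand side is at least $4e^{b/\lambda}/(5r)$ by \eqref{eq:exp}. At $\lambda_0=b/\log N>1$, it is therefore at least $4N/5>3\lambda_0$. It stays bounded as $\lambda\to\infty$. So \eqref{eq:curve} has a real solution $\lambda>\lambda_0$, and this solution satisfies $\lambda\ge4/(15r)$.

The symmetry $(\lambda,z)\mapsto(-\lambda,-1/z)$ of \eqref{eq:curve} covers $r\ge1$. Thus $w_r=\max_{|z|=r}\rho(B(z))$ exceeds $\lambda_0$ for all $r$, and it tends to infinity as $r\to0$ or $r\to\infty$. Choose $r_-<1<r_+$ with $w_{r_\pm}>w_1$.

\emph{A nondegenerate perturbation.} Add $\varepsilon(1+a)(\mathbf 1_{\{y=x\}}-\frac14)$ to each kernel, with small $\varepsilon>0$. Assumption~\ref{ass} still holds with the same $\tau^*$. Modulo constants, the equilibrium transition operator is now a nilpotent map plus $\varepsilon I$, so it is invertible. The action differences $ky_1/2+2\varepsilon(\mathbf 1_{\{y=x\}}-\frac14)$, $x\in X$, span the zero-sum vectors. By Lemma~\ref{lem:generic}, a further arbitrarily small affine perturbation makes the game nondegenerate.

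Since the original $M$ is nilpotent, the perturbed $\rho(M)$ tends to zero with the size of the perturbation. The perturbed symbol converges to $B$ uniformly on compact annuli. Hence the change in $J_T$ is small in $\|\cdot\|_r$, uniformly in $T$ and in $r\in[e^{-b},e^b]$. By \eqref{eq:res}, the bound $\rho(J_T)<1$ persists for all $T$.

The inequalities $w_{r_\pm}>w_1$ and $\min_{r_-\le r\le r_+}w_r>\lambda_0$ also persist. By Vesentini's theorem and the three-circles theorem, $\log w_r$ is convex in $\log r$. The infimum defining $w$ is therefore attained in $[r_-,r_+]$, and $w>\lambda_0=N/(4\log N)$. Restoring $\sigma$ gives both claimed inequalities.

Finally, the Lipschitz constants of \eqref{eq:game} in the sense of \cite[Assumption 1]{AB} can be taken as $K_i=2k$ and $L_i=O(\sigma)$. As $\sigma\to0$, the expression minimized in \cite[Theorem 3]{AB} tends at $r=1$ to $2Nk/(1-k)<1$. This strict inequality survives the small perturbations above.
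\end{proof}

\section{Conclusion}

In this work, we have located the limit of variational contraction conditions for entropy-regularized MFGs near nondegenerate stationary equilibria satisfying Assumption~\ref{ass}. Once derivatives replace Lipschitz constants, norms equivalent to a single geometric weight give the best robust rate. When the variational rate exceeds $1$, small perturbations create attracting cycles even if the equilibrium is locally stable. The variational rate can exceed the local convergence rate by a factor of order $N/\log N$, and on a fixed state space by no more.

Three questions remain open. We have not identified the optimal constant in Theorem~\ref{thm:gap}. Our perturbations are small only in $C^1$, and we do not know whether Theorem~\ref{thm:cycle} holds for $C^2$-small perturbations. It would also be useful to have an exact formula for the robust contraction rate on the whole space of flows, for which Theorem~\ref{thm:exact} gives a lower bound.

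\appendix
\section{Proof of Lemma~\ref{lem:generic}}\label{app}

\begin{proof}
Let $\pi_i$ and $P_i$ be the equilibrium policy and transition matrix of population $i$, and put $u_{xa}=p_i(\cdot\mid x,a,\tau^*)-P_i(\cdot\mid x)$. The maps $M$ and $G$ are block diagonal over the populations, with blocks
\[
M_i=\beta_iP_i\ \text{ (modulo constants)},\qquad G_i=-\frac{\beta_i}{\rho_i}\sum_{x,a}\tau_i^*(x)\pi_i(a\mid x)\,u_{xa}u_{xa}^\top.
\]
Both are invertible under the hypotheses, since $\tau^*_i$ and $\pi_i$ are positive.

For fixed $G$ and $M$, the number $\Delta(1)$ is a polynomial in $(F,C)$. We show that this polynomial is nonzero. Let $r_1,\dots,r_{2d}$ be distinct primes, let $Z=s\operatorname{diag}(r_j)$ with $s>0$, and let $U$ be the $d\times2d$ matrix with columns $(1,r_j^2,\dots,r_j^{2d-2})^\top$. By the Vandermonde formula, all maximal minors of $U$ are nonzero, and the rows of $U$ and $UZ$ together form a basis. Hence
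\[
UZ^2=K_0U+K_1UZ
\]
for unique matrices $K_0,K_1$, and $K_0=O(s^2)$. Put
\[
F=-GMG^{-1}K_0,\qquad C=G^{-1}+MG^{-1}(F-K_1),\qquad Y=G^{-1}(UZ-FU).
\]
Substitution gives $UZ=FU+GY$ and $Y-MYZ=CUZ$. Thus the invertible matrix $W=\left[\begin{smallmatrix}U\\Y\end{smallmatrix}\right]$ satisfies $\mathcal T(1)W=WZ$. Since $Y/s\to G^{-1}U\operatorname{diag}(r_j)$ as $s\to0$, all maximal minors of $Y$ are nonzero for small $s$.

By the Cauchy--Binet formula and Jacobi's identity for the minors of $W^{-1}$,
\[
D_n(1)=\sum_{|S|=d}\pm\frac{\det Y_S\,\det U_{S^c}}{\det W}\Bigl(s^d\prod_{j\in S}r_j\Bigr)^n,
\]
where subscripts select columns and the signs do not depend on $n$. All $\binom{2d}{d}$ coefficients are nonzero, and the bases are distinct. The Hankel determinant $\Delta(1)$ is the product of these coefficients and a squared Vandermonde determinant, so it is nonzero.

Consequently, nondegeneracy holds outside the zero set of the nonzero polynomial $\Delta(1)\det F$. As in the proof of Lemma~\ref{lem:pert}, adding small linear functions of $\tau-\tau^*$ to the costs and kernels adds the same functions to $H_1$ and $H_2$. This moves $(F,C)$ in any prescribed direction and preserves $G$, $M$, and Assumption~\ref{ass}.
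\end{proof}

\end{document}
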